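\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\phi}{\varphi}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\hK}{\widehat{\mathsf{K}}}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\lr}[1]{\langle #1\rangle}
\newcommand{\ELAS}{\ensuremath{\mathbf{ELAS}}}
\newcommand{\SELAS}{\ensuremath{\mathsf{SELAS}}}
\newcommand{\Nm}{\mathbf{N}}
\newcommand{\Ps}{\mathbf{P}}
\newcommand{\Var}{\mathbf{X}}
\newcommand{\Wit}{\mathbf{C}}
\newcommand{\Fv}{\mathsf{Fv}}
\newcommand{\ax}[1]{\ensuremath{\mathtt{#1}}}
\renewcommand{\vec}{\overline}

\title{One Stock of Witnesses Is Enough:\\
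A Short Completeness Proof for\\ S5 Epistemic Logic with Assignments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Seligman's epistemic logic with assignments has non-rigid names,
term-indexed modalities and no quantifiers. We give a short, self-contained
proof of their theorem that the system \SELAS, in its countable language, is
sound and strongly complete over constant domain S5 models. For want of a
Barcan formula, the original argument uses a family of growing languages and
repairs the accessibility relations afterwards. We observe that symmetry allows
a fresh witness to be eliminated from under nested knowledge operators. The
classical constant domain construction then works in a single language, and the
canonical model is an S5 model by definition.
\end{abstract}

\section{Introduction}

Late in a masked ball, Eve finds that her coat is gone. She thinks that the
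guest known as Harlequin may have taken it, although she has no idea who is
behind that mask. Hand her a list of everyone who might be at the ball, and
there will be someone on it of whom she thinks: perhaps this person is
Harlequin and took my coat. But the list has to be generous. Besides the people
who are in fact wearing the masks, it must cover Eve's suspects, the people she
thinks her host might suspect, and so on. Drawing up one list that serves at
every depth is the main task in a completeness proof for an epistemic logic
with non-rigid names and a constant domain.

In \cite{WS18}, Wang and Seligman introduce such a logic. Its language \ELAS\
is a quantifier-free fragment of Kooi's dynamic term-modal language
\cite{Kooi07}, which in turn builds on \cite{FTV01}. The formula $\K_aPb$
ascribes \emph{de dicto} knowledge to $a$, while $[x:=b]\K_aPx$ first stores
the bearer of the name $b$ in a rigid variable, and so ascribes knowledge
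\emph{de re}. The main theorem of \cite{WS18} says that a Hilbert system,
\SELAS, is sound and strongly complete over constant domain S5 models.

Since no Barcan formula is available, Wang and Seligman let the list of
witnesses grow from world to world. Adapting methods from \cite{HC96,Corsi02},
they take maximal consistent sets in many different languages, separate each
new witness from the old ones by inequalities, and merge all the witnesses into
one domain. The resulting relations must then be closed into equivalence
relations, which calls for a second truth lemma.\footnote{That lemma fails as
stated; see Remark~\ref{rem.gap}. The proof given here shows that the theorem
itself is unaffected.} In \cite{CTW21}, Cohen, Tang and Wang base their dynamic
logics on an adaptation of this proof, which they describe as highly
non-trivial. Wang, Wei and Seligman continue the study of the logic in
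\cite{WWS22},\footnote{We have not had access to the text of \cite{WWS22}. Our
comparisons, and Remark~\ref{rem.gap}, concern the arXiv version of
\cite{WS18}.} and Yang \cite{Yang25} axiomatises a related logic whose
knowledge operators apply only to sentences.

We prove the theorem of \cite{WS18}, for the same language, system and models,
with one list of witnesses shared by all worlds. The idea is easy to state. To
put one of Eve's suspects on the list is to assume, for a fresh variable $c$,
\[
\hK_x\phi\to\hK_x(\phi\land c\approx a).\tag{$\star$}
\]
That is, if $x$ considers $\phi$ possible, then $x$ considers it possible that
$\phi$ holds and $c$ bears the name $a$. With quantifiers one would justify
$(\star)$ by the Barcan formula. But we only need to know that $(\star)$ has no
new consequences that do not mention $c$. In S5, an implication
$\hK_x\chi\to\psi$ is provable exactly when $\chi\to\K_x\psi$ is. We can
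therefore bring $c\approx a$ out from under the modality, discharge it by the
assignment axioms, and put the modality back. The same step works at any depth.

The ingredients are classical. Nested witness formulas of this shape go back to
the $E_M$-formulas that Cresswell \cite{Cre67} and Hughes and Cresswell
\cite{HC68} use for systems with the Barcan formula. Our existence lemma is the
usual constant domain argument, as in Thomason \cite{Tho70} and in \cite{HC96};
Wang \cite{Wang17} uses such an argument for an S5 logic in which a quantifier
is bundled with the modality. Prior \cite{Pri56} derived the Barcan formula in
quantified S5. Our witness lemma runs a derivation of that kind on a rule with
a fresh variable instead of a formula with a quantifier, much as fresh
proposition letters are moved through tense operators in work on the
irreflexivity rule \cite{Gab81,Ven93}. Our contribution is to show that these
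devices are available in \SELAS\ as it stands, and that they replace the whole
growing domain construction.

Sections~\ref{sec.pre} and~\ref{sec.ax} set out the logic and the few derived
principles we need. Section~\ref{sec.comp} proves completeness, assuming only
Lindenbaum's lemma and the elementary properties of maximal consistent sets.
Section~\ref{sec.con} compares the two proofs.

\section{Preliminaries}\label{sec.pre}

The language and semantics are those of \cite{WS18}.

\begin{defn}[Language]
Fix denumerable sets $\Nm$ of names, $\Var$ of variables and $\Ps$ of predicate
symbols. The terms and formulas of \ELAS\ are
\[
t::=x\mid a\qquad\quad
\phi::=t\approx t\mid P\vec{t}\mid\neg\phi\mid(\phi\land\phi)\mid\K_t\phi
\mid[x:=t]\phi
\]
with $x\in\Var$, $a\in\Nm$, $P\in\Ps$, and $\vec{t}$ matching the arity of $P$.
We abbreviate $\neg\K_t\neg\phi$ by $\hK_t\phi$ and $\neg[x:=t]\neg\phi$ by
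$\lr{x:=t}\phi$, and $\top$ is a fixed tautology without variables.
\end{defn}

\begin{defn}[Models and truth]
An \emph{epistemic model} $\M=\lr{W,I,R,\rho,\eta}$ consists of non-empty sets
$W$ of worlds and $I$ of agents, an equivalence relation $R_i$ on $W$ for each
$i\in I$, a relation $\rho(P,w)\subseteq I^n$ for each $n$-ary $P$ and world
$w$, and an agent $\eta(a,w)\in I$ for each name $a$ and world $w$. For an
assignment $\sigma:\Var\to I$, put $\sigma_w(x)=\sigma(x)$ and
$\sigma_w(a)=\eta(a,w)$. The connectives are classical, and
\[
\begin{array}{|rcl|}
\hline
\M,w,\sigma\vDash t\approx t'&\Leftrightarrow&\sigma_w(t)=\sigma_w(t')\\
\M,w,\sigma\vDash Pt_1\dots t_n&\Leftrightarrow&
  (\sigma_w(t_1),\dots,\sigma_w(t_n))\in\rho(P,w)\\
\M,w,\sigma\vDash\K_t\phi&\Leftrightarrow&
  \M,v,\sigma\vDash\phi\text{ whenever }wR_{\sigma_w(t)}v\\
\M,w,\sigma\vDash[x:=t]\phi&\Leftrightarrow&
  \M,w,\sigma[x\mapsto\sigma_w(t)]\vDash\phi\\
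\hline
\end{array}
\]
We write $\Gamma\vDash\phi$ if $\phi$ is true at every such triple
$\M,w,\sigma$ at which all of $\Gamma$ is true.
\end{defn}

In $[x:=t]\phi$ the operator binds $x$ in $\phi$ but not in $t$, and nothing
else binds variables. Let $\Fv(\phi)$ be the set of free variables of $\phi$.
Replacing the free occurrences of $x$ by $y$ gives $\phi[y/x]$, which is
\emph{admissible} if none of the new occurrences of $y$ is bound. Two familiar
facts carry over from first-order logic.

\begin{proposition}\label{prop.sub}
\textup{(1)} The truth of $\phi$ at $\M,w,\sigma$ depends on $\sigma$ only
through its values on $\Fv(\phi)$. \textup{(2)} If $\phi[y/x]$ is admissible,
then $\M,w,\sigma\vDash\phi[y/x]$ iff
$\M,w,\sigma[x\mapsto\sigma(y)]\vDash\phi$.
\end{proposition}

\begin{proof}
Both are inductions on $\phi$, and only the case $\phi=[z:=t]\psi$ of (2) needs
comment. Put $\tau=\sigma[x\mapsto\sigma(y)]$ and
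$i=\tau_w(t)=\sigma_w(t[y/x])$. If $z=x$ or $x\notin\Fv(\psi)$, the
substitution leaves $\psi$ alone, and $\sigma[z\mapsto i]$ and
$\tau[z\mapsto i]$ agree on $\Fv(\psi)$, so (1) applies. Otherwise $z\neq y$ by
admissibility, and we apply the induction hypothesis to $\psi$ and
$\sigma[z\mapsto i]$.
\end{proof}

\section{Axiomatisation}\label{sec.ax}

The system \SELAS\ of \cite{WS18} has the following axioms and rules, where
$\vec{t}\approx\vec{t'}$ is the conjunction of the coordinatewise equalities.

\begin{center}
\small
\begin{tabular}{ll@{\qquad}ll}
\multicolumn{4}{l}{\textbf{Axioms}}\\
\ax{TAUT}&all tautologies&
\ax{ID}&$t\approx t$\\
\ax{DISTK}&$\K_t(\phi\to\psi)\to(\K_t\phi\to\K_t\psi)$&
\ax{SUBP}&$\vec{t}\approx\vec{t'}\to(P\vec{t}\lra P\vec{t'})$\\
\ax{Tx}&$\K_x\phi\to\phi$&
\ax{SUBK}&$t\approx t'\to(\K_t\phi\lra\K_{t'}\phi)$\\
\ax{4x}&$\K_x\phi\to\K_x\K_x\phi$&
\ax{SUBAS}&$t\approx t'\to([x:=t]\phi\lra[x:=t']\phi)$\\
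\ax{5x}&$\neg\K_x\phi\to\K_x\neg\K_x\phi$&
\ax{DETAS}&$\lr{x:=t}\phi\to[x:=t]\phi$\\
\ax{RIGIDP}&$x\approx y\to\K_t\,x\approx y$&
\ax{DAS}&$\lr{x:=t}\top$\\
\ax{RIGIDN}&$x\not\approx y\to\K_t\,x\not\approx y$&
\ax{EFAS}&$[x:=t]\,x\approx t$\\
\ax{KAS}&\multicolumn{3}{l}{$[x:=t](\phi\to\psi)\to([x:=t]\phi\to[x:=t]\psi)$}\\
\ax{SUB2AS}&\multicolumn{3}{l}{$\phi[y/x]\to[x:=y]\phi$, for admissible
$\phi[y/x]$}\\[1ex]
\multicolumn{4}{l}{\textbf{Rules}}\\
\multicolumn{4}{l}{
\ax{MP}\ \ $\dfrac{\phi\qquad\phi\to\psi}{\psi}$\qquad
\ax{NECK}\ \ $\dfrac{\phi}{\K_t\phi}$\qquad
\ax{NECAS}\ \ $\dfrac{\phi\to\psi}{\phi\to[x:=t]\psi}$\ \ $(x\notin\Fv(\phi))$}
\end{tabular}
\end{center}

In \ax{SUBP}, $P$ may also be $\approx$. The rules apply to theorems:
$\Gamma\vdash\phi$ means that $\vdash\gamma\to\phi$ for some finite conjunction
$\gamma$ of members of $\Gamma$, and $\Gamma$ is \emph{consistent} if
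$\Gamma\nvdash\neg\top$.

\begin{theorem}[Soundness]\label{thm.sound}
If $\Gamma\vdash\phi$ then $\Gamma\vDash\phi$.
\end{theorem}

\begin{proof}
\ax{TAUT}, \ax{DISTK}, \ax{MP} and \ax{NECK} are handled as in any Kripke
semantics. A variable has the same value at all worlds, which gives \ax{RIGIDP}
and \ax{RIGIDN}. It also means that $\K_x$ is interpreted by a single
equivalence relation, which gives \ax{Tx}, \ax{4x} and \ax{5x}. In \ax{ID},
\ax{SUBP}, \ax{SUBK} and \ax{SUBAS}, the terms being compared are all evaluated
at the current world and assignment. \ax{KAS}, \ax{DETAS} and \ax{DAS} hold
because $[x:=t]$ leads to exactly one new assignment. This update does not
change the value of $t$, even when $t=x$, so \ax{EFAS} holds. Finally,
\ax{NECAS} and \ax{SUB2AS} follow from the two parts of
Proposition~\ref{prop.sub}.
\end{proof}

Of the next five principles, the first three appear in \cite{WS18}, the fourth
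is implicit in the existence lemma there, and the last is the standard
residuation law for a symmetric modality.

\begin{proposition}\label{prop.der}
The following hold for \SELAS.
\begin{center}
\begin{tabular}{ll}
\ax{SYM}&$\vdash t\approx t'\to t'\approx t$\\
\ax{TRANS}&$\vdash t\approx t'\land t'\approx t''\to t\approx t''$\\
\ax{SUBASEQ}&$\vdash\phi[y/x]\lra[x:=y]\phi$, for admissible $\phi[y/x]$\\
\ax{NAME}&if $\vdash x\approx t\to\psi$ and $x\notin\Fv(\psi)$, then
$\vdash\psi$\\
\ax{RES}&$\vdash\hK_x\phi\to\psi$ iff $\vdash\phi\to\K_x\psi$
\end{tabular}
\end{center}
\end{proposition}

\begin{proof}
\ax{SYM} and \ax{TRANS} follow by \ax{ID} from these instances of \ax{SUBP}:
\[
t\approx t'\land t\approx t\to(t\approx t\lra t'\approx t),\qquad
t\approx t\land t'\approx t''\to(t\approx t'\lra t\approx t'').
\]
\ax{NECAS} with antecedent $\top$ gives necessitation for $[x:=t]$. Applying it
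to the tautology $\phi\to(\neg\phi\to\neg\top)$, and using \ax{KAS} and
\ax{DAS}, we get
\[
\vdash\neg([x:=t]\phi\land[x:=t]\neg\phi).\tag{D}
\]
One half of \ax{SUBASEQ} is \ax{SUB2AS}. The other follows from (D) and the
instance $\neg\phi[y/x]\to[x:=y]\neg\phi$ of \ax{SUB2AS}.

For \ax{NAME}, contraposition and \ax{NECAS} give
$\vdash\neg\psi\to[x:=t]\,x\not\approx t$. The consequent is refutable by
\ax{EFAS} and (D), so $\vdash\psi$.

For \ax{RES}, note that \ax{Tx} and \ax{5x} yield
$\vdash\phi\to\K_x\hK_x\phi$ and $\vdash\hK_x\K_x\psi\to\psi$, and that $\K_x$
and $\hK_x$ are monotone by \ax{NECK} and \ax{DISTK}. Thus
$\vdash\hK_x\phi\to\psi$ gives $\vdash\K_x\hK_x\phi\to\K_x\psi$, and hence
$\vdash\phi\to\K_x\psi$. Conversely, $\vdash\phi\to\K_x\psi$ gives
$\vdash\hK_x\phi\to\hK_x\K_x\psi$, and hence $\vdash\hK_x\phi\to\psi$.
\end{proof}

\section{Completeness}\label{sec.comp}

Each world of the canonical model must equate every term with a witness from a
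fixed stock, and it must have enough successors that do the same. We build both
demands into the definition of a world, and proceed in three steps:
\begin{itemize}
\item Show that nested versions of $(\star)$ can be added consistently.
\item Show that a maximal consistent set containing such formulas passes them
on to suitable successors.
\item Read off an epistemic model and prove the truth lemma.
\end{itemize}

Let $\Wit$ be a denumerable set of new variables, the \emph{witnesses}, and let
$\ELAS^+$ be the language with variables $\Var\cup\Wit$. Everything proved so
far applies to $\ELAS^+$. A consistent set of \ELAS-formulas stays consistent
in $\ELAS^+$: in a derivation of an \ELAS-formula, we can rename the finitely
many witnesses to distinct members of $\Var$ that the derivation does not use.
From now on, an \emph{MCS} is a maximal consistent set of $\ELAS^+$-formulas,
$c$ and $d$ range over $\Wit$, and $x$ ranges over all variables.

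\begin{defn}[Witness forms]\label{def.form}
\emph{Witness forms} are the expressions with one hole $*$ given by
\[
F::=\ {*}\approx t\ \mid\ \hK_x\phi\to\hK_x(\phi\land F)
\]
where $t$ is a term and $\phi$ a formula of $\ELAS^+$. Filling the hole with
$c$ gives the formula $F(c)$. An MCS is \emph{witnessed} if, for every witness
form $F$, it contains $F(c)$ for some $c\in\Wit$.
\end{defn}

There are countably many witness forms. Fix an enumeration $F_0,F_1,\dots$ of
them. The next lemma takes the place of the Barcan formula.

\begin{lemma}[Witness lemma]\label{lem.wit}
If $\vdash F(c)\to\psi$ and $c$ occurs in neither $F$ nor $\psi$, then
$\vdash\psi$.
\end{lemma}

\begin{proof}
By induction on $F$, for all $\psi$ at once. If $F$ is ${*}\approx t$, this is
\ax{NAME}. If $F$ is $\hK_x\phi\to\hK_x(\phi\land G)$, then $c$ occurs in
neither $G$ nor $\phi\to\K_x\psi$, and we have
\[
\begin{array}{lll}
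(1)&\vdash\neg\hK_x\phi\to\psi&\text{(assumption, \ax{TAUT})}\\
(2)&\vdash\hK_x(\phi\land G(c))\to\psi&\text{(assumption, \ax{TAUT})}\\
(3)&\vdash G(c)\to(\phi\to\K_x\psi)&\text{(\ax{RES} on (2), \ax{TAUT})}\\
(4)&\vdash\phi\to\K_x\psi&\text{(induction hypothesis on (3))}\\
(5)&\vdash\hK_x\phi\to\psi&\text{(\ax{RES} on (4))}
\end{array}
\]
Lines (1) and (5) give $\vdash\psi$.
\end{proof}

\begin{lemma}[Extension lemma]\label{lem.ext}
Every consistent set $\Gamma$ of \ELAS-formulas is contained in a witnessed
MCS.
\end{lemma}

\begin{proof}
Put $\Gamma_0=\Gamma$ and $\Gamma_{n+1}=\Gamma_n\cup\{F_n(c_n)\}$, where $c_n$
occurs in neither $\Gamma_n$ nor $F_n$. There is such a $c_n$, since these
mention only finitely many witnesses. If $\Gamma_{n+1}$ is inconsistent, then
$\vdash F_n(c_n)\to\neg\gamma$ for a conjunction $\gamma$ of members of
$\Gamma_n$. Lemma~\ref{lem.wit} then gives $\vdash\neg\gamma$, so $\Gamma_n$ is
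inconsistent too. Hence $\bigcup_n\Gamma_n$ is consistent. By Lindenbaum's
lemma it extends to an MCS, which is witnessed.
\end{proof}

\begin{lemma}[Existence lemma]\label{lem.ex}
If $\Delta$ is a witnessed MCS and $\K_x\psi\notin\Delta$, then some witnessed
MCS $\Theta$ includes $\{\chi\mid\K_x\chi\in\Delta\}\cup\{\neg\psi\}$.
\end{lemma}

\begin{proof}
We define formulas $\phi_n$ with $\hK_x\phi_n\in\Delta$, starting from
$\phi_0=\neg\psi$. Given $\phi_n$, the expression
$\hK_x\phi_n\to\hK_x(\phi_n\land F_n)$ is a witness form, so $\Delta$ contains
an instance of it. Thus $\hK_x(\phi_n\land F_n(c_n))\in\Delta$ for some $c_n$,
and we put $\phi_{n+1}=\phi_n\land F_n(c_n)$.

Suppose that $\{\chi\mid\K_x\chi\in\Delta\}\cup\{\phi_0,\phi_1,\dots\}$ is
inconsistent. As each $\phi_n$ implies the earlier ones, we have
$\vdash\chi_1\land\dots\land\chi_m\to\neg\phi_n$ for some $n$ and some
$\K_x\chi_1,\dots,\K_x\chi_m\in\Delta$. By \ax{NECK} and \ax{DISTK},
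$\K_x\neg\phi_n\in\Delta$, contrary to $\hK_x\phi_n\in\Delta$. So the set
extends to an MCS $\Theta$. It contains $\neg\psi$, and it is witnessed because
it contains every $F_n(c_n)$.
\end{proof}

Fix a witnessed MCS $\Lambda$. Let $W$ be the set of witnessed MCSs that
contain exactly the same equalities between variables as $\Lambda$. For
$\Delta\in W$ and a term $t$, put
\[
|t|_\Delta=\{c\in\Wit\mid c\approx t\in\Delta\}.
\]
This set is non-empty, since ${*}\approx t$ is a witness form. By \ax{SYM} and
\ax{TRANS} it follows that
\[
|t|_\Delta=|t'|_\Delta\quad\Leftrightarrow\quad t\approx t'\in\Delta.
\tag{$\dagger$}
\]
For a variable $x$, the set $|x|_\Delta$ does not depend on $\Delta\in W$, and
we write $|x|$. By $(\dagger)$, $|t|_\Delta=|c|$ for every $c\in|t|_\Delta$.

\begin{defn}[Canonical model]
With $W$ as above, the model $\M_\Lambda=\lr{W,I,R,\rho,\eta}$ and the
assignment $\sigma^*$ are given by:
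\begin{itemize}
\item $I=\{|c|\mid c\in\Wit\}$;
\item $\Delta R_i\Theta$ iff $\Delta$ and $\Theta$ contain the same formulas of
the form $\K_c\chi$ with $c\in i$;
\item $\rho(P,\Delta)=\{(|t_1|_\Delta,\dots,|t_n|_\Delta)\mid
Pt_1\dots t_n\in\Delta\}$;
\item $\eta(a,\Delta)=|a|_\Delta$ and $\sigma^*(x)=|x|$.
\end{itemize}
\end{defn}

Each $R_i$ is an equivalence relation by its form, so $\M_\Lambda$ is an
epistemic model. Note that $\sigma^*_\Delta(t)=|t|_\Delta$ for every term $t$.

Call a formula \emph{plain} if it contains no operator $[c:=t]$ with
$c\in\Wit$. All \ELAS-formulas are plain. If $\psi$ is plain, then $\psi[c/x]$
is admissible and plain.

\begin{lemma}[Truth lemma]\label{lem.truth}
For every plain $\phi$ and every $\Delta\in W$,
\[
\M_\Lambda,\Delta,\sigma^*\vDash\phi\quad\Leftrightarrow\quad\phi\in\Delta.
\]
\end{lemma}

\begin{proof}
By induction on the number of connectives and operators in $\phi$. Negation and
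conjunction are immediate, as $\Delta$ is an MCS.

\emph{Atoms.} For $t\approx t'$ the claim is $(\dagger)$. By $(\dagger)$ again,
$P\vec{t}$ is true at $\Delta$ iff $\Delta$ contains $P\vec{t'}$ and
$\vec{t}\approx\vec{t'}$ for some $\vec{t'}$. By \ax{ID} and \ax{SUBP}, this
holds iff $P\vec{t}\in\Delta$.

\emph{The case $\K_t\psi$.} Let $i=|t|_\Delta$ and pick $c\in i$. By \ax{SUBK},
$\K_t\psi\in\Delta$ iff $\K_c\psi\in\Delta$. Given the induction hypothesis, it
suffices to show that $\K_c\psi\in\Delta$ iff $\psi$ belongs to every
$\Theta\in W$ with $\Delta R_i\Theta$.
\begin{itemize}
\item If $\K_c\psi\in\Delta$ and $\Delta R_i\Theta$, then $\K_c\psi\in\Theta$,
so $\psi\in\Theta$ by \ax{Tx}.
\item If $\K_c\psi\notin\Delta$, Lemma~\ref{lem.ex} gives a witnessed MCS
$\Theta\supseteq\{\chi\mid\K_c\chi\in\Delta\}$ with $\psi\notin\Theta$. By
\ax{RIGIDP} and \ax{RIGIDN}, $\Theta$ has the same equalities between variables
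as $\Delta$, so $\Theta\in W$. By \ax{4x} and \ax{5x}, it has the same formulas
$\K_c\chi$ as $\Delta$. For any $d\in i$, both sets contain $c\approx d$, so by
\ax{SUBK} they also have the same formulas $\K_d\chi$. Hence
$\Delta R_i\Theta$.
\end{itemize}

\emph{The case $[x:=t]\psi$.} Pick $c\in|t|_\Delta$, so that
$c\approx t\in\Delta$ and $\sigma^*_\Delta(t)=\sigma^*(c)$. Then
\[
\begin{array}{rcll}
\M_\Lambda,\Delta,\sigma^*\vDash[x:=t]\psi
&\Leftrightarrow&\M_\Lambda,\Delta,\sigma^*\vDash\psi[c/x]
&\text{(Proposition~\ref{prop.sub})}\\
&\Leftrightarrow&\psi[c/x]\in\Delta&\text{(induction hypothesis)}\\
&\Leftrightarrow&[x:=c]\psi\in\Delta&\text{(\ax{SUBASEQ})}\\
&\Leftrightarrow&[x:=t]\psi\in\Delta&\text{(\ax{SUBAS}).}
\end{array}
\]
This completes the induction.
\end{proof}

\begin{theorem}[Wang and Seligman \cite{WS18}]\label{thm.main}
For every set $\Gamma\cup\{\phi\}$ of \ELAS-formulas, $\Gamma\vdash\phi$ in
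\SELAS\ iff $\Gamma\vDash\phi$ over epistemic models.
\end{theorem}

\begin{proof}
One direction is Theorem~\ref{thm.sound}. If $\Gamma\nvdash\phi$, then
$\Gamma\cup\{\neg\phi\}$ is consistent, and by Lemma~\ref{lem.ext} it lies in a
witnessed MCS $\Lambda$. This $\Lambda$ is a world of the epistemic model
$\M_\Lambda$. By Lemma~\ref{lem.truth}, all of $\Gamma$ is true and $\phi$ is
false there, under the restriction of $\sigma^*$ to $\Var$.
\end{proof}

\section{Discussions and future work}\label{sec.con}

Compared with \cite{WS18}, the proof adds Definition~\ref{def.form}, the law
\ax{RES} and the five-line derivation in Lemma~\ref{lem.wit}. In return it
dispenses with the family of sublanguages, the pseudo canonical frame, the
three-way choice of witnesses with its inequalities, and the propositions that
reconcile equalities across languages. The relations need no closure, so there
is no second truth lemma. Since the truth lemma concerns only formulas in which
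witnesses are never bound, there is no relettering either.

Avoiding the closure also matters for correctness.

\begin{remark}\label{rem.gap}
The preservation lemma of \cite{WS18} asserts that membership and truth still
agree on \ELAS-formulas once the relations of the canonical model built there
are closed into equivalence relations. Here is a counterexample. Take a model
with two worlds $u,v$, two agents $i,j$ and universal relations. Let a unary
$P$ hold of both agents at both worlds, let all names denote $i$ at $u$ and $j$
at $v$, and assign $i$ to all variables. The set $\Gamma$ of \ELAS-formulas
true at $u$ equates each name with a variable, so it can serve as the root of
the construction in \cite{WS18}. For distinct $x,y\in\Var$, it contains
\[
\hK_y\,a\not\approx y\qquad\text{and}\qquad\theta=\K_y[x:=a]\K_yPx.
\]
The first formula produces a $y$-successor $\Theta$ containing
$a\not\approx y$. All members of $\Var$ are equated with $y$ in $\Theta$, so
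the witness $z$ of $a$ in $\Theta$ is new. As $z$ is outside the language of
$\Gamma$, the agent it represents is not in the extension of $P$ at $\Gamma$.
After the closure, $\Gamma$ is a $y$-successor of $\Theta$, and so $\theta$ is
false at $\Gamma$ although $\theta\in\Gamma$. The induction in that lemma
breaks at the assignment case, which needs witnesses from outside \ELAS. In our
model every world decides every formula about every witness, so the problem
does not arise.
\end{remark}

The completeness argument never uses \ax{DETAS}. As that axiom is valid, it is
derivable from the rest of \SELAS.

Two hypotheses do real work in our proof, and they suggest further questions.
\begin{itemize}
\item \emph{Symmetry} enters through \ax{RES}. The argument therefore does not
cover the system without \ax{Tx}, \ax{4x} and \ax{5x} over arbitrary relations,
which \cite{WS18} mentions after its main theorem. Does Lemma~\ref{lem.wit}
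have an equally short syntactic proof for that system?
\item \emph{Countability} of the language, which is also assumed in
\cite{WS18}, enters through the enumeration of witness forms in
Lemma~\ref{lem.ex}. Can the construction be adapted to uncountably many names?
\end{itemize}

\end{document}
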